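# Flow Matching in Latent Space without an Error Floor: Minimax Rates with Frozen Transformer Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study flow matching in the $d$-dimensional latent space of a pre-trained autoencoder for data in $\mathbb R^D$. Jiao, Lai, Wang and Yan (2024) bounded the limiting Wasserstein-2 error of this method by $\mathcal O(\rho)$, where $\rho$ is the sum of the root reconstruction loss and the domain shift. We show that robust pre-training of a $K$-Lipschitz transformer decoder, together with a small input noise, reduces this floor to
$$\rho\,\min\Big\{1,\big(K^{-d}\log(e/\rho)\big)^{1/(D-d)}\Big\}.$$
Letting $K$ grow gives consistency for every reconstruction loss and every shift, although the autoencoder never sees target data during training. The order is optimal, including the logarithm, even among decoders fitted to the target distribution itself. For $d\ge5$ and a pre-training sample at least as large as the target sample, we determine the minimax risk jointly in both sample sizes, the reconstruction loss, the shift and $K$, and attain it with Euler sampling. For normalized data, all constants are independent of $D$ and the network sizes are linear in $D$.

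## 1 Introduction

Many generative models for images, audio and video are trained in two stages. An autoencoder is fitted on a large data set and frozen. A diffusion or a flow is then fitted to the codes of the data of interest (Rombach et al., 2022; Dao et al., 2023). Flow matching is a common choice for the second stage, because it requires only a regression and an ODE solver (Lipman et al., 2023; Liu et al., 2023; Albergo and Vanden-Eijnden, 2023).

The statistical theory of the second stage has developed quickly. Gao et al. (2024) and Zhou and Liu (2025) proved polynomial rates under regularity conditions. Kunkel and Trabs (2025) obtained nearly optimal Wasserstein-1 rates by comparison with kernel density estimation, and Gao (2026) treated smooth positive densities on a cube. Chakraborty et al. (2026) proved rates governed by the Wasserstein dimension of an arbitrary bounded target. They use a stochastic sampler and networks whose size has the ambient dimension in the exponent. Hao and Ji (2026) considered a smooth generator perturbed by Gaussian noise. None of these analyses involves a pre-trained autoencoder.

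The work closest to ours is Jiao, Lai, Wang and Yan (2024), hereafter JLWY. They analyze both stages with transformer networks, using $m$ samples from a pre-training distribution $\widetilde\gamma_1$ and $n$ samples from a target $\gamma_1$. Their main theorem states that, for sufficiently large $m$ and $n$, the generated distribution $\widehat\gamma$ satisfies
$$\mathbb E\,W_2(\widehat\gamma,\gamma_1)=\mathcal O(\delta+\Delta).\tag{1}$$
Here $\delta^2$ is the reconstruction loss of a regular reference autoencoder and $\Delta=W_2(\widetilde\gamma_1,\gamma_1)$. The remainder in their proof decays like a power of $1/\log n$ plus, up to logarithms, $m^{-1/(2D+4)}$. For latent Schrödinger bridges, Jiao, Kang, Lin, Liu and Zuo (2024) obtained a polynomial rate in $n$ under smoothness assumptions, but their bound also contains $\delta+\Delta$. These results give consistency only if $\delta=\Delta=0$.

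In this paper we determine how much of the floor $\delta+\Delta$ is unavoidable. The answer depends on the Lipschitz constant $K$ allowed for the decoder. Define
$$\theta_K(\tau)=\min\Big\{1,\Big(\frac{\log(e/\tau)}{K^d}\Big)^{\frac1{D-d}}\Big\},\qquad r_n(s)=n^{-1/d}+s^{1-d/D}n^{-1/D},$$
with $\theta_K(0)=1$, and put $\rho=\delta+\Delta$.

### 1.1 Our main contributions

- We prove a non-asymptotic version of (1) in which the floor $\rho$ is replaced by $\rho\,\theta_K(\rho)$ (Theorem 4). No assumption is added, the latent dimension is unchanged, and the autoencoder stays frozen. The error tends to zero as $n,K\to\infty$, whatever $\delta$ and $\Delta$ are.

- We show that $\rho\,\theta_K(\rho)$ is optimal for all $1\le d<D$. For $d\ge5$ and $m\ge n$, the minimax risk among generators with a $K$-Lipschitz decoder is of order
$$r_m(\delta)+\min\{\Delta,r_n(\rho)\}+\rho\,\theta_K(\rho),$$
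with constants depending only on $d$ (Theorem 5). Our frozen autoencoder attains this order, so fine-tuning cannot improve it.

- We show that the procedure of JLWY has to be changed to obtain such a gain. A continuous encoder determined by the pre-training sample has worst-case error at least $\Delta$, at any capacity (Proposition 6).

Our two changes to the autoencoder are known devices: the penalized Wasserstein-robust loss of Sinha et al. (2018), and input noise, as in Vincent et al. (2008). For the sharp rate we also reuse each code with fresh Gaussian draws, as Chakraborty et al. (2026) do with data points. Like JLWY, we study minimizers of the training losses and do not analyze optimization.

### 1.2 Organization

Section 2 describes the networks, the assumptions and the losses. Section 3 constructs an autoencoder with small relative error at every input. Section 4 analyzes the two training stages. Section 5 gives the end-to-end bound and the lower bounds. All proofs are in the appendices.

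## 2 Preliminaries

**Notations.** Throughout, $1\le d<D$, $k=D-d$, $Q=[0,1]^d$, and $B$ is the closed Euclidean unit ball of $\mathbb R^D$. Constants $c,C,C_0,\dots$ are positive and depend only on $d$, and $\asymp$ means equality up to such constants. We write $\operatorname{Proj}_\Omega$ for the projection onto a closed convex set $\Omega$, and $f_\#\mu$ for a push-forward.

We use the following case of Fournier and Guillin (2015, Theorem 1). If $\mu^N$ is the empirical measure of $N$ independent samples from a law $\mu$ on $[0,1]^q$, then for $s\in\{1,2\}$,
$$\mathbb E\,W_s^s(\mu^N,\mu)\le C(q)\begin{cases}N^{-1/2},&q<2s,\\ N^{-1/2}\log(1+N),&q=2s,\\ N^{-s/q},&q>2s.\end{cases}\tag{2}$$
Accordingly, let $\omega_m=m^{-1/4}$ for $d\le3$, $\omega_m=m^{-1/4}\sqrt{\log(1+m)}$ for $d=4$, and $\omega_m=m^{-1/d}$ for $d\ge5$.

### 2.1 Transformer networks

We use the architecture of JLWY, with any patch size. The input is split into $l$ patches. Each patch, together with a one-hot encoding of its position, is embedded by an affine map. The token matrix then passes through alternating attention and feedforward layers,
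$$Z\mapsto Z+\sum_sW_{O,s}W_{V,s}Z\,[A_s\odot\sigma_H(A_s)],\qquad A_s=(W_{K,s}Z)^\top W_{Q,s}Z,$$
$$Z\mapsto Z+W^{(2)}\big(W^{(1)}Z+b^{(1)}\mathbf 1^\top\big)_++b^{(2)}\mathbf 1^\top,$$
where $\sigma_H$ is the column-wise hardmax. The output is an affine function of the first token.

The *size* of a network is the maximum of its number of nonzero parameters, its depth, its number of heads and its widths. Let $\mathcal T(S,L;\Omega,\Omega')$ be the set of networks of size at most $S$ that are $L$-Lipschitz on $\Omega$ and map $\Omega$ into $\Omega'$.

### 2.2 Pre-training

We observe independent samples $y_1,\dots,y_m\sim\widetilde\gamma_1$ and $x_1,\dots,x_n\sim\gamma_1$, with empirical measures $\widetilde\gamma^m$ and $\gamma^n$.

**Assumption 1 (Bounded support).** Both $\widetilde\gamma_1$ and $\gamma_1$ are supported on $B$.

**Assumption 2 (Compressibility).** There are a 1-Lipschitz map $G^*:Q\to B$ and a measurable map $E^*:B\to Q$ with $\int\|G^*(E^*(y))-y\|^2\,d\widetilde\gamma_1\le\delta^2$.

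**Assumption 3 (Domain shift).** $W_2(\widetilde\gamma_1,\gamma_1)\le\Delta$.

Let $\mathcal P(\delta,\Delta)$ be the set of such pairs $(\widetilde\gamma_1,\gamma_1)$, and write $\mathcal M=G^*(Q)$. The maps $G^*$ and $E^*$ are unknown.

**Remark.** JLWY take data in $[0,1]^D$ and require both reference maps to be $C^1$, the decoder with norm at most $K_{\boldsymbol D}$. Divide the data and the decoder by $\sqrt D\max\{1,K_{\boldsymbol D}\}$, and project the decoder onto $B$. Their assumptions then imply ours. All statements about independence of $D$ refer to these normalized units.

Given a noise level $\kappa>0$, let $U\sim\mathcal N(0,\kappa^2I_D/D)$. For a decoder $G$ and an encoder $E$, define the pointwise loss and the robust empirical loss by
$$\ell_{G,E}(x)=\mathbb E_U\|G(E(x+U))-x\|^2,$$
$$\widehat{\mathcal R}_\lambda(G,E)=\frac1m\sum_{i=1}^m\sup_{x\in B}\big\{\ell_{G,E}(x)-\lambda\|x-y_i\|^2\big\}.\tag{3}$$
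The ordinary reconstruction loss is the limiting case $\kappa=0$, $\lambda=\infty$.

### 2.3 Flow matching

Let $\pi$ be a law on $Q$, and let $X_1\sim\pi$ and $X_0\sim\mathcal N(0,I_d)$ be independent. Put
$$\sigma_t=\sqrt{1-t^2},\qquad X_t=tX_1+\sigma_tX_0,\qquad Y_t=X_1-tX_0/\sigma_t.$$
Denote the law of $X_t$ by $\pi_t$, and let $v^*(x,t)=\mathbb E[Y_t\mid X_t=x]$. For $t$ uniform on $[0,T]$, the loss is $\mathcal L(v)=\mathbb E\|Y_t-v(X_t,t)\|^2$. By orthogonality,
$$\varepsilon_v^2:=\mathcal L(v)-\mathcal L(v^*)=\frac1T\int_0^T\|v(\cdot,t)-v^*(\cdot,t)\|_{L^2(\pi_t)}^2\,dt.$$
The empirical loss $\widehat{\mathcal L}$ averages over $M$ independent copies of $(t,X_0,X_1)$. All approximate minimizers below are assumed to be chosen measurably.

## 3 Approximation

An unknown target may put mass at any distance from $\mathcal M$. We therefore need an autoencoder whose error at each point is a small fraction of that distance. Fix $K\ge\sqrt d$ and $\tau\in(0,1]$, and set
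$$\theta=\theta_K(\tau),\qquad\kappa=\theta\tau,\qquad S=C_0D(K/\kappa)^{4d+3},$$
$$\mathcal D=\mathcal T(S,K;Q,B),\qquad\mathcal E=\mathcal T(S,S;\mathbb R^D,Q).\tag{4}$$

**Theorem 1.** There is a constant $C_0$ such that, for every 1-Lipschitz $G^*:Q\to B$, some $(G,E)\in\mathcal D\times\mathcal E$ satisfies
$$\ell_{G,E}(x)\le C_0\theta^2\big(\tau^2+\operatorname{dist}(x,\mathcal M)^2\big)\qquad\text{for all }x\in B.$$

The proof is in Appendix A. The decoder visits a net of relative mesh $\mathcal O(\theta)$ in each of about $\log(e/\tau)$ dyadic neighborhoods of $\mathcal M$. Each neighborhood receives the same latent volume, which produces the logarithm in $\theta$.

**Remark.** Space-filling generators appear in Bailey and Telgarsky (2018) and Perekrestenko et al. (2021). Approximation by Lipschitz images is the subject of Petrova and Wojtaszczyk (2021). Our nested placement of codes follows the square-packing method of Badger and Schul (2023), and extension from a net by Kirszbraun's theorem is used by Cohen et al. (2022). The exponent for a single ball corresponds to the sharp Hölder exponent $d/D$ for maps between cubes (Badger and Palmer, 2026). Theorem 1 adds simultaneous relative accuracy at all distances from $\mathcal M$, with constants uniform in $D$.

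## 4 Generalization and Sampling

Set $\lambda=2C_0\theta^2$. Let $(\widehat G,\widehat E)$ minimize (3) over $\mathcal D\times\mathcal E$ up to an error $\lambda\tau^2$, and write $\widehat\ell=\ell_{\widehat G,\widehat E}$. This one autoencoder serves all targets simultaneously.

**Lemma 2.** Under Assumptions 1 and 2, every law $\nu$ on $B$ satisfies
$$\int\widehat\ell\,d\nu\le\lambda\Big(2\tau^2+\frac1m\sum_{i=1}^m\operatorname{dist}(y_i,\mathcal M)^2+W_2^2(\nu,\widetilde\gamma^m)\Big).$$
If Assumption 3 also holds, then for both $\nu=\gamma_1$ and $\nu=\widetilde\gamma^m$,
$$\Big(\mathbb E\int\widehat\ell\,d\nu\Big)^{1/2}\le C\theta(\tau+\delta+\Delta+\omega_m).\tag{5}$$

The proof is in Appendix D.1.

For the latent stage, let $a=d^2+12d+10$ and $p=(2d+1)(2a+17)$. Given an accuracy $\eta\in(0,1/2]$ and a sufficiently large constant $C_1$, put
$$T=\sqrt{1-\eta^2},\qquad\Omega=[-1-1/\eta,\,1+1/\eta]^d,\qquad\Gamma=C_1\eta^{-7}.$$
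Let $\mathcal V$ consist of the fields $v(x,t)=\phi(\operatorname{Proj}_\Omega x,t)$ with
$$\phi\in\mathcal T\big(C_1\eta^{-p},\Gamma;\ \Omega\times[0,T],\ \{u\in\mathbb R^d:\|u\|\le\Gamma\}\big).$$
Let $\widehat v$ minimize $\widehat{\mathcal L}$ over $\mathcal V$ up to an error $\eta^{2a}$. Run the explicit Euler scheme for $\widehat v$ from $\mathcal N(0,I_d)$ to time $T$, with steps at most $\eta^{d+24}$, and project the endpoint onto $Q$. Call the resulting law $\widehat\pi$.

**Theorem 3.** For every law $\pi$ on $Q$ and every $M\ge\eta^{-p}$, we have $\mathbb E\,W_2^2(\widehat\pi,\pi)\le C\eta^2$.

The proof occupies Appendices B and C. We only need the cost to be polynomial in $1/\eta$, and we have not optimized the exponents.

## 5 End-to-end Error Analysis

The complete procedure has parameters $K\ge\sqrt d$ and $\tau\in(0,1]$.

1. Pre-train $(\widehat G,\widehat E)$ as in Section 4, and freeze both networks.
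2. Compute the codes $z_i=\widehat E(x_i+U_i)$, with independent copies $U_i$ of $U$.
3. Run the latent stage with $\eta=\kappa/(2K)$ and $M=\lceil\eta^{-p}\rceil$, taking for $\pi$ the empirical law of the codes.
4. Return $\widehat\gamma=\widehat G_\#\widehat\pi$.

Step 3 draws codes with replacement and needs no further data. Since $\kappa\ge\tau K^{-d}$, the size $S$ is at most $D$ times a polynomial in $K/\tau$ that depends only on $d$. The size of the velocity network, $M$ and the required number of Euler steps are bounded by such polynomials without the factor $D$.

**Theorem 4 (Main result).** Under Assumptions 1–3, for all $m,n\ge1$,
$$\mathbb E\,W_2(\widehat\gamma,\gamma_1)\le\mathbb E\,W_2(\gamma^n,\gamma_1)+C\,\theta_K(\tau)\,(\tau+\delta+\Delta+\omega_m).\tag{6}$$
If $d\ge5$, the first term on the right is at most $Cr_n(\delta+\Delta)$. The bound has two variants.

**(a)** If Step 2 encodes $y_1,\dots,y_m$ instead, the first term becomes $\mathbb E\,W_2(\widetilde\gamma^m,\gamma_1)$. For $d\ge5$ this is at most $\Delta+Cr_m(\delta)$.

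**(b)** If $n\ge2^p$ and Step 3 uses each target code exactly once, with $M=n$ and $\eta=n^{-1/p}$, the first term becomes $CKn^{-1/p}$.

The proof is in Appendix D.

With $\tau=1$, the second term of (6) is $\mathcal O(K^{-d/(D-d)})$. Thus the method is consistent as $n,K\to\infty$, without knowledge of $\delta$ or $\Delta$. Variant (b) shows that this remains true for the flow matching loss of JLWY, without resampling, provided $K=o(n^{1/p})$.

With $\tau=\rho\in(0,1]$ and $K$ fixed, the limiting error as $m,n\to\infty$ is at most $C\rho\,\theta_K(\rho)$. With $K=\sqrt d$, $\tau=m^{-1/d}$ and $d\ge5$, we get the quantitative form $C(\delta+\Delta+m^{-1/d}+n^{-1/d})$ of (1), because $r_n(\rho)\le2n^{-1/d}+\rho$.

We next show that these bounds are sharp. Let $\mathcal A_K$ be the set of all estimators of the form $G_\#\pi$, where the $K$-Lipschitz map $G:Q\to\mathbb R^D$ and the law $\pi$ on $Q$ may depend on both samples and on independent randomness.

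**Theorem 5 (Optimality).** Let $\rho=\delta+\Delta\le1$ and $K\ge\sqrt d$.

**(i)** For all $1\le d<D$, there is a pair in $\mathcal P(\delta,\Delta)$ such that
$$W_2(G_\#\pi,\gamma_1)\ge c\,\rho\,\theta_K(\rho)$$
for every $K$-Lipschitz $G:Q\to\mathbb R^D$ and every law $\pi$ on $Q$.

**(ii)** If $d\ge5$ and $m\ge n$, then
$$\inf_{\widehat\gamma\in\mathcal A_K}\ \sup_{\mathcal P(\delta,\Delta)}\mathbb E\,W_2(\widehat\gamma,\gamma_1)\ \asymp\ r_m(\delta)+\min\{\Delta,r_n(\rho)\}+\rho\,\theta_K(\rho).\tag{7}$$
Our procedure attains this order with $\tau=\max\{\rho,m^{-1/d}\}$, using variant (a) when $\Delta<r_n(\rho)$. Up to a constant, the first two terms are a lower bound for every estimator, whether or not it lies in $\mathcal A_K$.

The proof is in Appendix E. The decoder in (i) may be chosen with full knowledge of $\gamma_1$. Freezing therefore costs at most a constant factor in the worst case. For $\rho\ge n^{-1/d}$, the last term of (7) is at most $r_n(\rho)$ once
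$$K^d\ge\log(e/\rho)\,(n\rho^d)^{1-d/D}.$$
On the other hand, if $d\log K\le D-d$, then $\theta_K(\rho)\ge1/e$. In that regime the order in (1) cannot be improved.

Finally, the input noise cannot simply be omitted. The argument is the classical one for continuous encoders (DeVore et al., 1989); see Kvalheim and Sontag (2024) for related obstructions.

**Proposition 6.** Let $\Delta\le1$. Suppose a procedure uses a continuous encoder $E:B\to\mathbb R^d$ that is a deterministic function of $y_1,\dots,y_m$, and accesses the target sample only through $E(x_1),\dots,E(x_n)$. Then, for all $m$ and $n$,
$$\sup_{\mathcal P(0,\Delta)}\mathbb E\,W_2(\widehat\gamma,\gamma_1)\ge\Delta.$$

The proof is in Appendix E.3.

## 6 Conclusion and Future Work

With a $K$-Lipschitz decoder, the optimal error floor of latent flow matching has order $\rho\,\theta_K(\rho)$, and a robustly pre-trained, frozen autoencoder attains it. For $d\ge5$ and $m\ge n$, the same method attains the finite-sample minimax risk.

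Several questions remain. The polynomials bounding the training cost and the Lipschitz constant of the encoder have large degree. The constants grow quickly with $d$. The tuning in Theorem 5 uses $\delta$ and $\Delta$, and a fully adaptive version would be useful. We also have not analyzed algorithms for the nonconvex robust objective (3).

## Appendix A. Approximation Error

### A.1 Interpolation by transformers

**Lemma 7.** (i) A ReLU network on $\mathbb R^q$ with at most $s$ units and nonzero parameters is computed exactly by a transformer of size $\mathcal O(s+q)$.

(ii) Let $q\le d+1$, and let $f$ be an $L$-Lipschitz map from a box in $\mathbb R^q$ to $\mathbb R^{q'}$. Take a regular grid on the box with $N$ nodes and cells of diameter at most $\varepsilon/L$. There is a transformer of size $Cq'N$ that equals $f$ at the nodes. On the box it is $\sqrt qL$-Lipschitz, is within $\varepsilon$ of $f$, and takes values in the convex hull of the range of $f$.

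*Proof.* (i) In the first attention layer, give head $j$ the constant query $1$ and, as key, the indicator of position $j$. Every column of $A_j\odot\sigma_H(A_j)$ is then the $j$th unit vector. This head can thus copy patch $j$ into unused coordinates of the first token. Set all later attention weights to zero. Each feedforward layer writes one hidden layer of the ReLU network into fresh coordinates, initialized at zero.

(ii) Interpolate linearly on the Kuhn triangulation of the grid. On each simplex, every partial derivative is a difference quotient of $f$ along a grid edge, so it has norm at most $L$. This gives the Lipschitz bound. Each value is a convex combination of values of $f$ in the same cell, which gives the error and range bounds. In grid coordinates, the nodal basis functions are translates of
$$\big(1-\max\{0,u_1,\dots,u_q\}+\min\{0,u_1,\dots,u_q\}\big)_+,$$
which is a ReLU network of size $C$. Apply (i). ∎

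### A.2 A decoder for all scales

**Lemma 8.** There is a $(K/\sqrt d)$-Lipschitz map $\widetilde G:Q\to B$ such that
$$\operatorname{dist}(x,\widetilde G(Q))\le C\theta\big(\tau+\operatorname{dist}(x,\mathcal M)\big)\qquad\text{for all }x\in B.$$

*Proof.* Say that a finite set $P\subset\mathbb R^D$ *fits in* $b$ if there is a code map $\chi:P\to[0,b]^d$ with $\|\chi(x)-\chi(x')\|\ge\|x-x'\|$ for all $x,x'\in P$. We use the following packing rule.

> If $P$ has diameter at most $r$ and is a union of at most $q^d$ sets that each fit in $b$, where $q$ is an integer, then $P$ fits in $q(b+r)$.

To see this, make the sets disjoint and translate their code cubes by distinct vectors of $(b+r)\{0,\dots,q-1\}^d$. Different cubes are then at distance at least $r$.

Let $u\in(0,1)$, to be chosen in Step 4.

**Step 1: one ball.** Divide a cube of diameter $1$ in $\mathbb R^D$ into $2^{jdD}$ congruent subcubes, and let $A_j$ be the set of their centers. The set $A_{j+1}$ is a union of $(2^D)^d$ translates of $2^{-d}A_j$. By the packing rule, $A_j$ fits in $b_j$, where
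$$b_0=0,\qquad b_{j+1}=2^D(2^{-d}b_j+1)=2^kb_j+2^D.$$
Hence $b_j\le2^{D+1}2^{k(j-1)}$. For the least $j$ with $2^{-jd}\le u$, the set $A_j$ is a $u$-net of the cube and fits in $2^{D+1}u^{-k/d}$.

Tile $\mathbb R^D$ by cubes of diameter $1$. Each has volume $D^{-D/2}$, and those meeting $B$ lie in $2B$. Since $\operatorname{vol}(B)\le(2\pi e/D)^{D/2}$, at most $9^D$ cubes meet $B$. Apply the rule with $q=9^D$ and $r=4$. We obtain a $u$-net $A\subset2B$ of $B$ that fits in
$$9^D(2^{D+1}u^{-k/d}+4)\le L:=36^Du^{-k/d}.$$

**Step 2: one neighborhood of $\mathcal M$.** For $s\in(0,2]$, let $\mathcal Z_s=(s/\sqrt d)\mathbb Z^d\cap Q$, which is an $s$-net of $Q$. Put
$$P_s=\bigcup_{z\in\mathcal Z_s}\big(G^*(z)+2sA\big)\subset9B.$$
If $\operatorname{dist}(x,\mathcal M)\le s$, then $x$ is within $2s$ of some $G^*(z)$ with $z\in\mathcal Z_s$. Therefore $\operatorname{dist}(x,P_s)\le2su$.

Place the codes of the piece indexed by $z$ in the cube $11dLz+[0,2sL]^d$. For distinct $z,z'\in\mathcal Z_s$ we have $s\le\sqrt d\|z-z'\|$. Points of the two pieces are thus at distance at most
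$$\|z-z'\|+8s\le9\sqrt d\,\|z-z'\|,$$
while their codes are at distance at least
$$11dL\|z-z'\|-2sL\sqrt d\ge9dL\|z-z'\|.$$
So $P_s$ fits in $15dL$, independently of $s$.

**Step 3: all neighborhoods.** Let $J=2+\lceil\log_2(1/\tau)\rceil\le3\log(e/\tau)$. Let $P$ be the union of $P_s$ over the $J$ scales $s=2,1,\dots,2^{2-J}$. The packing rule with $q=\lceil J^{1/d}\rceil$ and $r=18$ shows that $P$ fits in
$$200\,dL\,\big(\log(e/\tau)\big)^{1/d}.\tag{8}$$
For $x\in B$, use the smallest of these scales that is at least $\operatorname{dist}(x,\mathcal M)$. This gives
$$\operatorname{dist}(x,P)\le2u\big(\tau+2\operatorname{dist}(x,\mathcal M)\big).\tag{9}$$

**Step 4: choice of $u$.** Set
$$u=\big(200d^{3/2}36^D\big)^{d/k}\big(K^{-d}\log(e/\tau)\big)^{1/k}.$$
Because $D/k\le d+1$, the first factor lies in $[1,C]$. If $u\ge1$, then $\theta\ge1/C$, and $\widetilde G=G^*$ suffices.

Otherwise $u\le C\theta$, and (8) equals $K/\sqrt d$. The inverse of the code map of $P$ is 1-Lipschitz. By Kirszbraun's theorem it has a 1-Lipschitz extension to $[0,K/\sqrt d]^d$. Rescale the domain to $Q$ and compose with $\operatorname{Proj}_B$. The projection does not increase distances to points of $B$, so (9) gives the claim. ∎

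### A.3 Proof of Theorem 1

Apply Lemma 7(ii) to $\widetilde G$ with $\varepsilon=\kappa$. We obtain $G\in\mathcal D$ from a grid with at most $C(K/\kappa)^d$ nodes. List the distinct nodal values as $g_i=G(\zeta_i)$, $i=1,\dots,N$. They form a $\kappa$-net of $\widetilde G(Q)$, so
$$\min_i\|x-g_i\|\le C\theta\big(\tau+\operatorname{dist}(x,\mathcal M)\big)\qquad(x\in B).\tag{10}$$

The encoder approximates the nearest-neighbor rule. Put $b=\kappa^3/(N^2\sqrt D)$, and define
$$s_{ij}(x)=\Big\langle x-\frac{g_i+g_j}2,\frac{g_i-g_j}{\|g_i-g_j\|}\Big\rangle\quad(i\ne j),$$
$$w_i(x)=\Big(1-\sum_{j\ne i}\big(1-s_{ij}(x)/b\big)_+\Big)_+,\qquad E(x)=\sum_iw_i(x)\zeta_i.$$
If $w_i(x)>0$, then $s_{ij}(x)>0$ for all $j\ne i$. Since $s_{ij}=-s_{ji}$, at most one weight is nonzero, and so $E(x)\in Q$. By Lemma 7(i), $E$ is a transformer of size $CDN^2$. Its Lipschitz constant is at most $\sqrt dN^2/b$. Hence $E\in\mathcal E$ when $C_0$ is large.

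Fix $x\in B$. Each $s_{ij}(x+U)$ is Gaussian with standard deviation $\kappa/\sqrt D$. The probability that $|s_{ij}(x+U)|<b$ for some pair is therefore at most $N^2b\sqrt D/\kappa=\kappa^2$. On this event the reconstruction error is at most $2$.

Outside this event, $G(E(x+U))$ is the point $g_i$ nearest to $x+U$. Its distance from $x$ is at most $\min_i\|x-g_i\|+2\|U\|$. Since $\mathbb E\|U\|^2=\kappa^2$,
$$\ell_{G,E}(x)\le2\min_i\|x-g_i\|^2+12\kappa^2.$$
Combine this with (10). ∎

## Appendix B. Generalization Error

**Lemma 9.** If $M\ge\eta^{-p}$, then $\mathbb E\,\varepsilon_{\widehat v}^2\le C\eta^{2a}$.

*Proof.* **Step 1: approximation.** By (14) in Appendix F, the field $v^*$ is bounded by $C\eta^{-3}$ and is $C\eta^{-7}$-Lipschitz on $\Omega\times[0,T]$. Lemma 7(ii) gives a network within $\eta^a$ of $v^*$ on this box, of size $C\eta^{-(a+8)(d+1)}$. For large $C_1$ it defines a field $v_0\in\mathcal V$.

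The event $X_t\notin\Omega$ implies $\|X_0\|_\infty>1/\eta$, which has probability at most $2de^{-1/(2\eta^2)}$. Moreover, $\|(v_0-v^*)(X_t,t)\|\le C\eta^{-7}(1+\|X_0\|)$ always. By the Cauchy–Schwarz inequality,
$$\varepsilon_{v_0}^2\le\eta^{2a}+C\eta^{-14}e^{-1/(4\eta^2)}\le C\eta^{2a}.$$

**Step 2: uniform deviation.** For $\xi=(t,X_0,X_1)$, let
$$F_v(\xi)=\|v(X_t,t)\|^2-2\langle v(X_t,t),Y_t\rangle.$$
This differs from the squared loss by a term independent of $v$. Let $\xi'$ be obtained from $\xi$ by projecting $X_0$ onto $[-1/\eta,1/\eta]^d$. Since $|F_v|\le C\eta^{-14}(1+\|X_0\|)$ at both points, the same tail estimate gives
$$\mathbb E\sup_{v\in\mathcal V}|F_v(\xi)-F_v(\xi')|\le C\eta^{2a}.$$

The variable $\xi'$ ranges over a box in $\mathbb R^{2d+1}$ with sides at most $2/\eta$. On this box, $Y_t$ is bounded by $C\eta^{-2}$ and is $C\eta^{-4}$-Lipschitz. Also $(X_t,t)$ is $C\eta^{-2}$-Lipschitz, because $\partial_tX_t=Y_t$. Thus every $F_v$ is $C\eta^{-16}$-Lipschitz there. By (2) with $s=1$,
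$$\mathbb E\sup_{v\in\mathcal V}\Big|\frac1M\sum_{i=1}^MF_v(\xi_i)-\mathbb EF_v(\xi)\Big|\le C\eta^{-17}M^{-1/(2d+1)}+C\eta^{2a}\le C\eta^{2a}.$$
Finally, $\varepsilon_{\widehat v}^2$ is at most $\varepsilon_{v_0}^2+\eta^{2a}$ plus twice this supremum. ∎

## Appendix C. Discretization Analysis

A global Grönwall estimate would cost a factor $e^\Gamma$. We instead follow the true trajectory, along which the expansion has polynomial expectation by Lemma 12.

**Lemma 10.** For fixed $v\in\mathcal V$, the law $\widehat\pi$ of its projected Euler endpoint satisfies
$$W_2^2(\widehat\pi,\pi)\le C(\eta^2+\eta^{2-a}\varepsilon_v).$$

*Proof.* Let $Z_t$ be the exact trajectory of $v^*$, and let $\widehat Z_t$ be the piecewise linear Euler trajectory of $v$ with the same Gaussian initial point. Write $h\le\eta^{d+24}$ for the largest step. Put $r=\eta^6$, $f=\|v-v^*\|$, and
$$g_t=\sup_{\|u\|\le r}f(Z_t+u,t),\qquad V=\int_0^Tg_t\,dt+2\Gamma^2h.$$

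**Step 1: comparison of trajectories.** Between grid times, the derivative of $\widehat Z_t$ differs from $v(\widehat Z_t,t)$ by at most $\Gamma(\Gamma+1)h\le2\Gamma^2h$. Let $\beta_t\ge0$ and $H=\int_0^T\beta_t\,dt$ be as in Lemma 12. By (13) and (14), we have $\nabla v^*(\cdot,t)\preceq(\beta_t+C)I_d$ on the ball of radius $r$ about $Z_t$.

Until $w_t=\|\widehat Z_t-Z_t\|$ first reaches $r$, it therefore satisfies, almost everywhere,
$$w_t'\le(\beta_t+C)w_t+g_t+2\Gamma^2h.$$
Grönwall's inequality gives $w_t\le Ce^HV$ up to that time. If $w_T>r$, then either $e^H>\eta^{-d-2}$ or $V\ge c\eta^{d+8}$. By Lemma 12 and Markov's inequality,
$$\mathbb P(w_T>r)\le\eta^2+C\eta^{-d-8}\,\mathbb EV.\tag{11}$$

**Step 2: bound on $\mathbb EV$.** The function $f(\cdot,t)$ is $C\Gamma$-Lipschitz. Let $b=\eta^{d+17}\le r$, and compare each value of $f$ with its average over a ball of radius $b$. Since $Z_t$ has the law of $X_t$,
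$$\mathbb Eg_t\le C\Gamma b+(2r/b)^d\sup_{\|u\|\le2r}\mathbb Ef(X_t+u,t).$$
For $\|u\|\le2r$, a Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\mathbb Ef(X_t+u,t)=\mathbb E\Big[f(X_t,t)\,e^{\langle u,X_0\rangle/\sigma_t-\|u\|^2/(2\sigma_t^2)}\Big]\le e^{\|u\|^2/(2\sigma_t^2)}\|f(\cdot,t)\|_{L^2(\pi_t)}.$$
The last exponential is at most $2$, because $\sigma_t\ge\eta$. Integrating in $t$ yields
$$\mathbb EV\le C\big(\eta^{d+10}+\eta^{-d(d+11)}\varepsilon_v\big).$$
Thus the right side of (11) is at most $C(\eta^2+\eta^{2-a}\varepsilon_v)$.

**Step 3: projection and early stopping.** Since $Q$ has diameter $\sqrt d$,
$$W_2^2\big(\widehat\pi,(\operatorname{Proj}_Q)_\#\pi_T\big)\le r^2+d\,\mathbb P(w_T>r).$$
Also $W_2^2((\operatorname{Proj}_Q)_\#\pi_T,\pi)\le\mathbb E\|X_T-X_1\|^2\le C\eta^2$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 3.* Apply Lemma 10 to $\widehat v$. Lemma 9 gives $\mathbb E\,\varepsilon_{\widehat v}\le C\eta^a$. ∎

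## Appendix D. Compressibility Analysis

### D.1 Proof of Lemma 2

For the pair in Theorem 1 and all $x,y\in B$,
$$\ell_{G,E}(x)\le\lambda\big(\tau^2+\operatorname{dist}(y,\mathcal M)^2+\|x-y\|^2\big).$$
By approximate minimality,
$$\widehat{\mathcal R}_\lambda(\widehat G,\widehat E)\le\lambda\Big(2\tau^2+\frac1m\sum_i\operatorname{dist}(y_i,\mathcal M)^2\Big).$$
Integrate the inequality
$$\widehat\ell(x)\le\sup_{x'\in B}\{\widehat\ell(x')-\lambda\|x'-y\|^2\}+\lambda\|x-y\|^2$$
against an optimal coupling of $\nu$ and $\widetilde\gamma^m$. This proves the first claim.

The map $G^*\circ E^*$ moves both $\widetilde\gamma_1$ and $\widetilde\gamma^m$ at expected squared cost at most $\delta^2$. Apply (2) to $E^*_\#\widetilde\gamma_1$, and use that $G^*$ is 1-Lipschitz. We get
$$\big(\mathbb E\,W_2^2(\widetilde\gamma^m,\widetilde\gamma_1)\big)^{1/2}\le2\delta+C\omega_m.$$
Together with Assumption 3 and $\mathbb E\operatorname{dist}(y_i,\mathcal M)^2\le\delta^2$, this gives (5). ∎

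### D.2 Empirical measures near a Lipschitz image

We use the standard multiscale matching argument (see Weed and Bach, 2019), on a tree whose resolution varies with the distance from $\mathcal M$.

**Lemma 11.** Let $d\ge5$, and let $\nu$ be a law on $B$ with $\int\operatorname{dist}(x,\mathcal M)^2d\nu\le s^2$. Then $\mathbb E\,W_2^2(\nu^n,\nu)\le Cr_n(s)^2$.

*Proof.* We may assume $s\ge n^{-1/d}$, since raising $s$ to this value at most doubles $r_n(s)$. Put $\vartheta=6(ns^d)^{-1/D}\le6$ and $b=\vartheta s$. Then $n^{-1/d}\le b\le6r_n(s)$. The claim is trivial if $b\ge1$. Otherwise let $J\ge1$ be the least integer with $2^Jb\ge1$.

**Step 1: nets.** For $0\le j<J$, let $T_j=\{x\in B:\operatorname{dist}(x,\mathcal M)\le2^js\}$. Let $P_j$ be the set of centers of a minimal cover of $T_j$ by balls of radius $2^jb$. Set $T_J=B$ and $P_J=\{0\}$. We claim that
$$|P_j|\le Cn2^{-jd}\qquad(j<J).$$
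If $2^js\le2$, then $T_j$ is covered by $C(2^js)^{-d}$ balls of radius $2^{j+1}s$. Each of these is covered by at most $(6/\vartheta)^D=ns^d$ balls of radius $2^jb$. If $2^js>2$, cover all of $B$ by at most
$$\big(3/(2^jb)\big)^D=ns^d(2^{j+1}s)^{-D}\le n2^{-jd}$$
balls. This proves the claim.

Send $x\in B$ to a nearest point of $P_j$, where $j$ is the least index with $x\in T_j$. The displacement is at most $\vartheta\max\{s,2\operatorname{dist}(x,\mathcal M)\}$, so its mean square under $\nu$ is at most $5b^2$. It remains to bound $\mathbb E\,W_2^2(\mu^n,\mu)$ for the image law $\mu$ on the disjoint union of the $P_j$.

**Step 2: matching.** For $j<J$, each ball of the $j$th cover meets $T_j\subset T_{j+1}$. So each point of $P_j$ can be given a parent in $P_{j+1}$ within distance $3\cdot2^jb$. Let $\mathcal Q_i$ be the partition of the resulting tree into the subtrees rooted in $P_i$ and the singletons at higher levels.

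These partitions are nested, $\mathcal Q_0$ consists of singletons, and $\mathcal Q_J$ has one cell. Cells of $\mathcal Q_i$ have diameter at most $6\cdot2^ib$. For $i<J$ we have $n2^{-id}\ge nb^d\ge1$, and hence $|\mathcal Q_i|\le Cn2^{-id}$.

Match as much mass as possible within the cells of $\mathcal Q_0$, then within those of $\mathcal Q_1$, and so on. The mass left after stage $i$ is $\frac12\sum_{A\in\mathcal Q_i}|\mu^n(A)-\mu(A)|$, whose expectation is at most $\sqrt{|\mathcal Q_i|/n}$. Therefore
$$\mathbb E\,W_2^2(\mu^n,\mu)\le C\sum_{i<J}4^ib^2\,2^{-id/2}\le Cb^2,$$
because $d\ge5$. ∎

### D.3 Proof of Theorem 4

Condition on the two samples and on the input noise. Theorem 3 and the Lipschitz bound on $\widehat G$ give
$$\mathbb E\,W_2(\widehat\gamma,\widehat G_\#\pi)\le CK\eta\le C\theta\tau.$$
Next, couple $\widehat G(z_i)$ with $x_i$. Since the target sample is independent of the autoencoder,
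$$\mathbb E\,W_2^2(\widehat G_\#\pi,\gamma^n)\le\mathbb E\,\frac1n\sum_i\|\widehat G(z_i)-x_i\|^2=\mathbb E\int\widehat\ell\,d\gamma_1.$$
Now (6) follows from (5) and the triangle inequality.

The function $\operatorname{dist}(\cdot,\mathcal M)$ is 1-Lipschitz, so its $L^2(\gamma_1)$ norm is at most $\delta+\Delta$. For $d\ge5$, Lemma 11 then bounds the first term of (6).

For (a), the same coupling has expected cost $\mathbb E\int\widehat\ell\,d\widetilde\gamma^m$, because the input noise is fresh. Use (5) with $\nu=\widetilde\gamma^m$, and Lemma 11 with $s=\delta$.

For (b), condition only on the autoencoder. The codes are then independent samples from the law $\pi$ of $\widehat E(x+U)$, where $x\sim\gamma_1$. Apply Theorem 3 to this law. Conclude with $W_2^2(\widehat G_\#\pi,\gamma_1)\le\int\widehat\ell\,d\gamma_1$ and (5). ∎

## Appendix E. Lower Bounds

Write points of $\mathbb R^D$ as $(u,w)\in\mathbb R^d\times\mathbb R^k$, and call $\|w\|$ the *height*. Let $\alpha=1/(4\sqrt d)$. In E.1 and E.2 the reference maps are $G^*(z)=(2\alpha z,0)$ and $E^*(u,w)=\operatorname{Proj}_Q(u/(2\alpha))$. For $u\in[0,2\alpha]^d$, their reconstruction error equals the height.

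### E.1 Proof of Theorem 5(i)

We may assume $\rho>0$.

**Step 1: the target.** Let $\varrho=\max\{\delta,\Delta\}/8$ and $J=\lfloor\log_8(1/\varrho)\rfloor$. Then $J\ge1$ and $J\ge c\log(e/\rho)$. For $1\le j\le J$, put
$$s_j=8^{-j}\ge\varrho,\qquad p_j=\frac{\varrho^2}{Js_j^2}\le\frac1J.$$
Let $\mu_j$ be uniform on $[0,\alpha]^d\times\{s_j/2\le\|w\|\le s_j\}$, and let $\mu_0$ be uniform on $[0,\alpha]^d\times\{0\}$. Define
$$\gamma_1=\Big(1-\sum_{j=1}^Jp_j\Big)\mu_0+\sum_{j=1}^Jp_j\mu_j.$$
Its mean squared height is at most $\varrho^2$, and so $W_2(\gamma_1,\mu_0)\le\varrho$. Take $\widetilde\gamma_1=\gamma_1$ if $\delta\ge\Delta$, and $\widetilde\gamma_1=\mu_0$ otherwise. In both cases the pair belongs to $\mathcal P(\delta,\Delta)$.

**Step 2: the scales share the latent volume.** Fix a $K$-Lipschitz $G$ and $\vartheta\in(0,1/8]$. Let $P_j$ be a maximal $\vartheta s_j$-separated subset of the points of $G(Q)$ with height in $[3s_j/8,9s_j/8]$. For each point of $P_j$, choose one preimage and take the relatively open ball in $Q$ of radius $\vartheta s_j/(2K)$ about it.

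For fixed $j$ these balls are disjoint, by the Lipschitz bound. Their images have heights in $(s_j/4,2s_j)$, and these intervals are disjoint for different $j$. Hence all the balls are disjoint. Each has at least the fraction $2^{-d}$ of the volume of a full ball, so
$$\sum_{j=1}^J|P_j|(\vartheta s_j)^d\le CK^d.\tag{12}$$

**Step 3: mass far from the range.** A point of $\operatorname{supp}\mu_j$ within $\vartheta s_j$ of $G(Q)$ is within $2\vartheta s_j$ of $P_j$. A ball of radius $2\vartheta s_j$ has $\mu_j$-measure at most
$$\Big(\frac{4\vartheta s_j}{\alpha}\Big)^d\frac{(2\vartheta)^k}{1-2^{-k}}\le C(\vartheta s_j)^d(2\vartheta)^k.$$
By (12),
$$\sum_{j=1}^J\mu_j\{x:\operatorname{dist}(x,G(Q))\le\vartheta s_j\}\le C_2K^d(2\vartheta)^k.$$
Choose $\vartheta=\theta_K(\rho)/C_3$ with $C_3\ge8$. The right side is then at most $(2C_2/C_3)\log(e/\rho)$, which is at most $J/2$ for large $C_3$. Consequently, for every law $\pi$ on $Q$,
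$$W_2^2(G_\#\pi,\gamma_1)\ge\int\operatorname{dist}(x,G(Q))^2d\gamma_1\ge\frac{\vartheta^2\varrho^2}J\sum_{j=1}^J\mu_j\{\operatorname{dist}(x,G(Q))>\vartheta s_j\}\ge\frac{\vartheta^2\varrho^2}2.$$
Since $\varrho\ge\rho/16$, the claim follows. ∎

### E.2 Proof of Theorem 5(ii)

**Step 1: upper bound.** With $\tau=\max\{\rho,m^{-1/d}\}$, the last term of (6) is at most
$$C\tau\theta_K(\tau)\le C\big(\rho\,\theta_K(\rho)+m^{-1/d}\big).$$
Theorem 4 and its variant (a) now give the upper bound in (7). Part (i) gives the last term of the lower bound. We obtain the other two by Assouad's method.

**Step 2: a family of alternatives.** Given an integer $N\ge1$ and $s\in[0,1]$, put
$$g=\frac\alpha2\max\{N^{-1/d},s^{k/D}N^{-1/D}\},\qquad\text{so that}\quad\frac\alpha4r_N(s)\le g\le\frac\alpha2.$$
The set $[0,\alpha]^d\times\{\|w\|\le s/4\}$ contains a $g$-separated subset of cardinality at least
$$(\alpha/g)^d\max\{1,(s/(4g))^k\}\ge2N.$$
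To construct it, take the product of a grid in the first factor and a maximal separated set in the second. Keep $2N$ of its points, $(u_i,w_i)$.

For $0<b\le g/3$ and $\epsilon\in\{0,1\}^{2N}$, let $\nu_\epsilon$ be uniform on the points $(u_i+\epsilon_ib\,e_1,w_i)$, where $e_1$ is the first unit vector. If $\epsilon_i\ne\epsilon_i'$, the $i$th atom of $\nu_\epsilon$ is at distance at least $b$ from the support of $\nu_{\epsilon'}$. Thus
$$W_1(\nu_\epsilon,\nu_{\epsilon'})\ge\frac b{2N}\|\epsilon-\epsilon'\|_1.$$

Draw $\epsilon$ uniformly. Suppose an estimator $\widehat\gamma$ sees $N$ samples from $\nu_\epsilon$, together with side information independent of $\epsilon$ and of these samples. Let $\widehat\epsilon$ minimize $W_1(\widehat\gamma,\nu_{\widehat\epsilon})$. At least $N$ atoms are unobserved, and their bits are conditionally uniform. Hence $\mathbb E\|\widehat\epsilon-\epsilon\|_1\ge N/2$, and
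$$\mathbb E\,W_2(\widehat\gamma,\nu_\epsilon)\ge\tfrac12\mathbb E\,W_1(\nu_{\widehat\epsilon},\nu_\epsilon)\ge b/8.$$

**Step 3: the term $r_m(\delta)$.** Take $N=m+n$, $s=\delta$, $b=g/3$ and $\widetilde\gamma_1=\gamma_1=\nu_\epsilon$. These pairs belong to $\mathcal P(\delta,\Delta)$. Since $m\ge n$, the risk is at least $cr_{m+n}(\delta)\ge cr_m(\delta)/2$.

**Step 4: the term $\min\{\Delta,r_n(\rho)\}$.** Assume $\Delta>0$. Take $N=n$, $s=\rho$, $b=\min\{g/3,\Delta/2\}$ and $\gamma_1=\nu_\epsilon$. Let $\widetilde\gamma_1$ be uniform on the points $(u_i,\delta w_i/\rho)$. Their heights are at most $\delta/4$, and $W_2(\widetilde\gamma_1,\nu_\epsilon)\le\Delta/4+b\le\Delta$. So these pairs also belong to $\mathcal P(\delta,\Delta)$. The pre-training sample is independent of $\epsilon$. Therefore the risk is at least $b/8\ge c\min\{\Delta,r_n(\rho)\}$.

Steps 3 and 4 apply to arbitrary estimators. Taking the largest of the three lower bounds proves (7). ∎

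### E.3 Proof of Proposition 6

Let $\widetilde\gamma_1$ be the point mass at the origin, with $G^*\equiv0$. The encoder $E$ is then a fixed continuous map. Restrict it to the sphere of radius $\Delta$ in a $(d+1)$-dimensional subspace. By the Borsuk–Ulam theorem, some $x$ on this sphere satisfies $E(x)=E(-x)$.

The point masses at $x$ and at $-x$ are both admissible targets, and the output of the procedure has the same law under each. They are at Wasserstein distance $2\Delta$. The expected error is therefore at least $\Delta$ for one of them. ∎

## Appendix F. Properties of the True Velocity Field

Let $0\le t\le T$, so that $\sigma_t\ge\sigma_T=\eta$. The conditional law of $X_1$ given $X_t=x$ is proportional to
$$\exp\Big(\frac{t\langle x,z\rangle}{\sigma_t^2}-\frac{t^2\|z\|^2}{2\sigma_t^2}\Big)\pi(dz).$$
Denote its mean by $\mathfrak m_t(x)\in Q$ and its covariance by $\Sigma_t(x)$. Substituting $X_0=(x-tX_1)/\sigma_t$ and differentiating gives the standard formulas, also derived in JLWY,
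$$v^*(x,t)=\frac{\mathfrak m_t(x)-tx}{\sigma_t^2},\qquad\nabla v^*(x,t)=\frac t{\sigma_t^4}\Sigma_t(x)-\frac t{\sigma_t^2}I_d.\tag{13}$$

The derivative of a conditional moment is a conditional covariance with the derivative of the exponent. For $z\in Q$, the spatial gradient of the exponent is bounded by $C\eta^{-2}$, and its time derivative by $C\eta^{-4}(1+\|x\|)$. Hence
$$\begin{aligned}\|v^*\|&\le C\eta^{-2}(1+\|x\|),&\|\nabla v^*\|&\le C\eta^{-4},\\ \|\partial_tv^*\|&\le C\eta^{-6}(1+\|x\|),&\|\nabla^2v^*\|&\le C\eta^{-6}.\end{aligned}\tag{14}$$

In particular, $v^*$ generates a flow of diffeomorphisms $\Phi_t$. Since $\partial_tX_t=Y_t$, the laws $\pi_t$ solve the continuity equation with velocity $v^*$. Uniqueness for Lipschitz velocities gives $(\Phi_t)_\#\pi_0=\pi_t$.

**Lemma 12.** Let $Z_t=\Phi_t(Z_0)$ with $Z_0\sim\mathcal N(0,I_d)$. Put $\beta_t=t\sigma_t^{-4}\operatorname{tr}\Sigma_t(Z_t)$ and $H=\int_0^T\beta_t\,dt$. Then $\mathbb E\,e^H\le\eta^{-d}$.

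*Proof.* We have $\int_0^Tt\sigma_t^{-2}dt=\log(1/\eta)$. Liouville's formula and (13) therefore give $\det\nabla\Phi_T(Z_0)=\eta^de^H$.

By (13), $(Z_t/\sigma_t)'=\mathfrak m_t(Z_t)/\sigma_t^3$. Since $\int_0^T\sigma_t^{-3}dt=T/\eta$, it follows that $Z_T-\eta Z_0\in TQ\subset Q$. Thus $\|\Phi_T^{-1}(z)\|\ge\operatorname{dist}(z,Q)/\eta$ for every $z$. Changing variables,
$$\mathbb E\det\nabla\Phi_T(Z_0)=\int\frac{e^{-\|\Phi_T^{-1}(z)\|^2/2}}{(2\pi)^{d/2}}\,dz\le\int\frac{e^{-\operatorname{dist}(z,Q)^2/(2\eta^2)}}{(2\pi)^{d/2}}\,dz=\Big(\frac1{\sqrt{2\pi}}+\eta\Big)^d\le1.$$
This proves the lemma. ∎

## References

- M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- M. Badger and K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.
- M. Badger and R. Schul. Square packings and rectifiable doubling measures. arXiv:2309.01283, 2023.
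- B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.
- S. Chakraborty, Q. Berthet and P. L. Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663, 2026.
- A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*, 2022.
- Q. Dao, H. Phung, B. Nguyen and A. Tran. Flow matching in latent space. arXiv:2307.08698, 2023.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 2015.
- Y. Gao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.
- Y. Gao, J. Huang, Y. Jiao and S. Zheng. Convergence of continuous normalizing flows for learning probability distributions. Preprint, 2024.
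- L. Hao and S. Ji. Flow matching under noisy latent structure: beyond exact low-dimensional support. arXiv:2609.38918, 2026.
- Y. Jiao, L. Kang, H. Lin, J. Liu and H. Zuo. Latent Schrödinger bridge diffusion model for generative learning. arXiv:2404.13309, 2024.
- Y. Jiao, Y. Lai, Y. Wang and B. Yan. Convergence analysis of flow matching in latent space with transformers. arXiv:2404.02538, 2024.
- L. Kunkel and M. Trabs. On the minimax optimality of flow matching through the connection to kernel density estimation. arXiv:2504.13336, 2025.
- M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *Transactions on Machine Learning Research*, 2024.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
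- D. Perekrestenko, L. Eberhard and H. Bölcskei. High-dimensional distribution generation through deep neural networks. *Partial Differential Equations and Applications*, 2021.
- G. Petrova and P. Wojtaszczyk. Lipschitz widths. arXiv:2111.01341, 2021.
- R. Rombach, A. Blattmann, D. Lorenz, P. Esser and B. Ommer. High-resolution image synthesis with latent diffusion models. *CVPR*, 2022.
- A. Sinha, H. Namkoong and J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- P. Vincent, H. Larochelle, Y. Bengio and P.-A. Manzagol. Extracting and composing robust features with denoising autoencoders. *ICML*, 2008.
- J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- Z. Zhou and W. Liu. An error analysis of flow matching for deep generative modeling. *ICML*, 2025.
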